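# Scheduling Coflows with Dependency Graphs: Sublogarithmic Dependence on the Job Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-parallel job consists of communication stages, called coflows, some of which must wait for others. We study the total weighted completion time of such jobs, with release times, on an $m\times m$ non-blocking switch. The dependencies within a job form an arbitrary directed acyclic graph (DAG). Shafiee and Ghaderi gave an $O(\mu\log m/\log\log m)$-approximation, where $\mu$ is the largest number of coflows in a job. We give a randomized polynomial-time algorithm with expected ratio $O(\log^3m+\sqrt{\log\mu}\,\log^2m)$. When the dependency graphs have bounded treewidth, as rooted trees do, we obtain expected ratio $O(\log^3m)$ for every $\mu$. The same bounds hold for makespan. As a consequence, a conjecture of Davies et al. on precedence scheduling with few dedicated machines is false unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

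## I. Introduction

Cluster frameworks run a job as a collection of computation stages joined by data transfers. The parallel flows that feed one stage are useful only when all of them have arrived, and the *coflow* abstraction [1] treats them as one object. In a multi-stage job, a coflow may start only after certain others have finished. A scheduler must share the network among the jobs while respecting a DAG inside each of them.

Shafiee and Ghaderi [2] studied this problem with $m$ servers and at most $\mu$ coflows per job. They showed that the optimal makespan of a single job can exceed both its server load and its critical path by a factor $\Omega(\sqrt\mu)$. A guarantee based on those two lower bounds must therefore be polynomial in $\mu$. We use a stronger lower bound and reduce the dependence to $\sqrt{\log\mu}$.

### A. Related Work

For total weighted completion time, Tian et al. [3] obtained the ratio $O(m)$. The ratios in [2] are $O(\mu g(m))$ for general DAGs and $O(\sqrt\mu\,g(m)g(m\mu))$ for rooted trees, where $g(x)=\log x/\log\log x$. Chen [4], [5] obtained $O(H)$, where $H\le\mu$ is the largest number of coflows on a dependency path. To our knowledge, $O(\min\{H,m\})$ is the best published ratio for general DAGs.

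Shop scheduling has polylogarithmic approximations when the precedence graph consists of chains [6] or is a forest [7]. With an arbitrary DAG it is called *unique-machine precedence scheduling* (UMPS), and its unit-length version is a special case of our problem. Davies et al. [8] conjectured that this version, with $n$ tasks, is hard to approximate within $n^{\epsilon}$ for some $\epsilon>0$. They also conjectured almost logarithmic hardness with only polylogarithmically many machines. Guruswami, Ren and Tang [9] proved that no constant ratio is possible unless $\mathrm P=\mathrm{NP}$. They also excluded a ratio $(\log n)^{\gamma}$, for some $\gamma>0$, unless NP has quasi-polynomial algorithms.

Several of our tools come from earlier work.

- The relaxation is a spreading metric in the sense of [10]. Metric rounding was applied to scheduling with communication delays in [11].
- Bounding congestion on a line by a sum over trees is Feige's method for graph bandwidth [12].
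- Charging each distance scale to the local growth of a measure comes from [13], [14].
- Our random functions use truncated versions of the exponential shifts of [15].
- The chain cover in Lemma 2 is related to proportional fairness under precedence constraints [16] and to poset entropy [17].
- We use the random zero sets of [18] and the padded decompositions of [19] as black boxes.

### B. Main Contributions

Put $\alpha=\log^3m+\sqrt{\log\mu}\,\log^2m$. All our algorithms are randomized, run in polynomial time and always return a feasible schedule. Their ratios hold in expectation.

1. For general DAGs, we give an $O(\alpha)$-approximation for makespan (Theorem 1).
2. For dependency graphs of treewidth at most $\omega$, we obtain $O(\log^3m+\log\omega\,\log^2m)$, which does not depend on $\mu$ (Theorem 2).
3. Both ratios extend to total weighted completion time with release times (Theorem 3). Taking the best of three schedules gives $O(\min\{H,m,\alpha\})$ for general DAGs. This is never asymptotically worse than the earlier ratios, and it is $O(\log^3m)$ for all $\mu\le m^{\log m}$.
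4. Both conjectures of [8] are false unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 1).

A direct metric rounding would pay logarithms of the number of points and of the number of distance scales. Both numbers grow with $\mu$. Our main idea is to measure a set by the weight of the *precedence chains that meet it*. The total weight is only $m$, so each point has $O(\log m)$ scales at which this measure grows. We show that it suffices to perturb the schedule at those scales. The parameter $\mu$ enters at only a constant number of them.

## II. Model and Problem Statement

We use the model of [2]. Logarithms are to base 2.

*Network Model:* There are $m\ge2$ servers joined by a non-blocking switch. Each has a sending port and a receiving port, so there are $2m$ ports.

*Job Model:* Each of $n$ jobs $j$ has a weight $w_j>0$, an integer release time $\rho_j\ge0$, and a DAG $G_j$ on at most $\mu$ coflows. A coflow is a nonzero $m\times m$ matrix of nonnegative integers, given in binary. Its entries are the numbers of packets in its flows.

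*Scheduling Constraints:* In one time slot, each port handles at most one packet. Flows may be preempted between slots. A coflow may be served only after its job is released and all its predecessors in $G_j$ are complete. A schedule is output as a list of matchings with multiplicities.

*Optimization Objective:* Let $C_j$ be the time at which the last packet of job $j$ is delivered. We minimize either the makespan $\max_jC_j$, with all release times zero, or $\sum_jw_jC_j$.

## III. Definitions and Preliminaries

### A. Definitions

**Definition 1 (Loads).** Let $b_i^j$ be the number of packets of job $j$ that use port $i$. Put $\Delta_j=\max_ib_i^j$ and $\Delta=\max_i\sum_jb_i^j$. Let $\mathrm{OPT}_j$ be the optimal makespan of job $j$ alone.

Our metrics may put distinct points at distance zero or infinity. A metric has *negative type* if its distances are squared Euclidean distances. We write $z_+=\max\{z,0\}$.

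**Definition 2 (Zero Sets).** A finite metric $d$ has *$\zeta$-spreading zero sets* if, for every $r>0$, one can sample in polynomial time a set $Z$ such that
$$\Pr[x\in Z,\ d(y,Z)\ge r/\zeta]=\Omega(1)\qquad\text{whenever }d(x,y)\ge r.$$
The constant is absolute, $d(y,\emptyset)=\infty$, and we take $\zeta$ to be a positive integer.

This property passes to a disjoint union whose parts are at infinite distance. Independently in each part, take the whole part with probability $1/4$, the empty set with probability $1/4$, and the part's own random set otherwise.

**Definition 3 (Sparse Sets).** A set $A$ is *$(\gamma,r)$-sparse* in a metric if every ball of radius $r/4$ centered in $A$ contains at most $2^\gamma$ points of $A$ at pairwise distances greater than $r/16$.

### B. Known Results

**Fact 1** (Birkhoff–von Neumann; see [20]). Packets with no precedence constraints among them and maximum port load $D$ can be scheduled in $D$ slots, in time polynomial in the binary input size.

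**Fact 2** ([18, Theorem 3.1], with the sampler in its proof). An $N$-point metric of negative type has $O(\sqrt{\log N})$-spreading zero sets.

**Fact 3** ([19, Theorem 2], combined with [18, Fact 3.4]). The shortest-path metric of a weighted $K_h$-minor-free graph has $O(\log h)$-spreading zero sets.

## IV. Makespan Minimization for Multiple General DAG Jobs

This section describes the algorithm. All proofs are in Section VIII.

### A. A Relaxation for One Job

Let $\nu=\mu m^2$, an upper bound on the number of flows in a job. Let $\sigma_j$ be the largest power of two not exceeding $\max\{1,\Delta_j/\nu^2\}$. Pad each flow of job $j$ to a multiple of $\sigma_j$, and cut it into *chunks* of $\sigma_j$ packets. The number of chunks is
$$N_j\le m\Delta_j/\sigma_j+\nu\le 2m\nu^2+\nu.$$

The *event graph* of job $j$ has a node for each chunk, and a start node and a finish node for each coflow. Arcs run from the start node of a coflow to its chunks, and from these chunks to its finish node. For each arc $c\to c'$ of $G_j$, an arc runs from the finish node of $c$ to the start node of $c'$.

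Consider the following semidefinite program. It minimizes $\Lambda$ over times $t_j(v)\in[0,\Lambda]$ and negative-type metrics $d_j$ on the nodes, subject to
$$d_j(u,v)\le t_j(v)-t_j(u)\quad\text{for every arc }u\to v,\tag{1a}$$
$$1\le t_j(v)-t_j(u)\quad\text{for every arc }u\to v\text{ leaving a chunk},\tag{1b}$$
$$\sum_{\text{chunks }u\text{ using port }i}\Big(1-\frac{d_j(u,v)}{2r}\Big)_+\le3r.\tag{1c}$$
Constraint (1c) is imposed for every chunk $v$, every port $i$ and $r=1,\dots,N_j$.

**Lemma 1.** A feasible solution with $\Lambda_j:=\sigma_j\Lambda\le4\,\mathrm{OPT}_j$ can be found in polynomial time. Under (1c), a ball of radius $r\ge1$ around a chunk contains at most $12r$ chunks of any one port.

### B. Chains and Windows

Jobs with at most $\Delta/n$ packets before padding are served first, one flow at a time. This takes at most $\Delta$ slots.

Let $\sigma$ be the least $\sigma_j$ among the remaining jobs. Cut each chunk of job $j$ into $s_j=\sigma_j/\sigma$ *blocks* of $\sigma$ packets. Let $V$ be the set of blocks, and $V_i$ the set of those using port $i$. Write $u\prec v$ if the coflow of $u$ is a proper ancestor of the coflow of $v$. Chains and antichains refer to this order. Put
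$$L=\Big\lceil\big(8\Delta+\max_j\Lambda_j\big)/\sigma\Big\rceil.$$

**Lemma 2.** In time polynomial in $|V|$, one can find a multiset $\mathcal P$ of $N$ chains such that each $v\in V$ lies in $c_v\ge1$ of them, and every chain $P\subseteq V$ satisfies $\sum_{v\in P}N/c_v\le4|V|$.

Give each chain of $\mathcal P$ the weight $m/N$. For $S\subseteq V$, let $\phi(S)\le m$ be the total weight of the chains that meet $S$.

For a block $v$ in chunk $\hat v$ of job $j$, define
$$e_v=\Big\lfloor\frac{N}{mc_v}\Big\rfloor,\qquad a_v=s_j+e_v,\qquad t(v)=s_j\,t_j(\hat v)+\max_P\sum_{u\in P}e_u,$$
where $P$ ranges over the chains strictly below $v$, including the empty chain. Block $v$ will receive a window of length $a_v$, and we call $1/a_v$ its *rate*.

Let $d^0(u,v)=s_jd_j(\hat u,\hat v)$ for blocks of the same job $j$, and $d^0(u,v)=\infty$ otherwise. Our working metric is
$$d(u,v)=\min\big\{L,\ \max\{d^0(u,v),\,|t(u)-t(v)|\}\big\}.$$
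Its closed balls are denoted $B(v,r)$.

**Lemma 3.** The number of blocks is polynomial in $n,m,\mu$, and $|V|\le mL$. Moreover:

(a) $|t(u)-t(v)|\le d(u,v)\le L$ and $a_v\le L$. If $u\prec v$, then $d(u,v)=t(v)-t(u)\ge a_u$.

(b) $|V_i\cap B(v,r)|\le12r$ for all $i$, $v$ and $r\ge a_v$.

(c) $1/a_v\le\phi(\{v\})$. Hence an antichain $S$ has total rate at most $\phi(S)$.

### C. SPA (Spread-and-Perturb Algorithm)

Let $k=\lceil\log 2m\rceil$, and write $\phi(v,r)=\phi(B(v,r))$. Define the *level*
$$\ell(v,r)=\begin{cases}0&\text{if }\phi(v,r)<1,\\ 1+\lfloor\log\phi(v,r)\rfloor&\text{otherwise.}\end{cases}$$
Levels lie in $\{0,\dots,k\}$ and are monotone under inclusion of balls.

A *scale* is a power of two. Let $r_v$ be the least scale that is at least $16a_v$.

**Definition 4 (Critical Scales).** A scale $r$ is *critical* for $v$ if $r_v\le r\le L$ and
$$\Gamma(v,r):=\ell(v,8r)-\ell(v,r/64)\ge1.$$
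A critical scale is *thin* if $\ell(v,r/64)=0$, and *thick* otherwise. Let $A_{r,0}$ be the set of blocks for which $r$ is thin. For $p=1,2,4,\dots$, let $A_{r,p}$ be the set of blocks $v$ for which $r$ is thick and $p\le\Gamma(v,r)<2p$.

On a sparse set, we can give distant points independent and well-spread values.

**Lemma 4.** Let $r\ge16$ be a scale, $\gamma\ge1$ an integer, and $A\ne\emptyset$ a $(\gamma,r)$-sparse set in a metric $\delta$ on $V$. In polynomial time one can sample $g:V\to[0,\gamma r]$ that is $\gamma$-Lipschitz for $\delta$ and has the following properties for every $y\in A$:

- $g(y)$ is independent of the family $(g(x):\delta(x,y)\ge r/2)$;
- $\Pr[\theta<g(y)\le\theta+1]\le32/r$ for every real $\theta$.

**Lemma 5.** For $p\ge1$, the set $A_{r,p}$ is $(7p,r)$-sparse in $d$.

The sets $A_{r,0}$ need not be sparse, so for them we replace $d$ by a random *sketch*. Suppose that every $d_j$ has $\zeta$-spreading zero sets. By Fact 2, we may take $\zeta=O(\sqrt{\log(m\mu)})$.

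**Lemma 6.** There is a positive integer $q=O(\log m)$ such that, for each scale $r\le L$, one can sample in polynomial time a metric $\delta_r$ on $V$ with these properties:

- $\delta_r\le\zeta d$, and $V$ is $(q,r)$-sparse in $\delta_r$;
- if $d(x,y)\ge r$, then $\Pr[\delta_r(x,y)<r]\le m^{-2}$.

Put $K_0=2^{13}\zeta q$ and $K_1=2^{17}k$.

**Algorithm 1: SPA.** Every sampling step uses fresh randomness.

1. Solve (1) for each job, serve the small jobs, and compute $\mathcal P$, $a$, $t$ and $d$.
2. Sample the sketches $\delta_r$.
3. For each nonempty $A_{r,p}$, sample $g_{r,p}$ by Lemma 4. Use $(\delta,\gamma)=(\delta_r,q)$ if $p=0$, and $(\delta,\gamma)=(d,7p)$ otherwise. Set
$$f_{r,p}(v)=\min\big\{g_{r,p}(v),\ \gamma\,\big(r-128\,d(v,A_{r,p})\big)_+\big\}.$$
For empty $A_{r,p}$, set $f_{r,p}=0$.
4. Set
$$F=2t+\frac1{K_0}\sum_rf_{r,0}+\frac1{K_1}\sum_r\sum_{p\ge1}f_{r,p}.$$
5. Assign each block $v$ to one of the $a_v$ integers in its window $[F(v),F(v)+a_v)$, uniformly at random.
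6. For each integer in increasing order, schedule the blocks assigned to it by Fact 1. Discard the padding.

Note that $f_{r,p}=g_{r,p}$ on $A_{r,p}$.

### D. Performance Guarantee of SPA

**Theorem 1.** For jobs with general DAGs, SPA runs in polynomial time and returns a feasible schedule of expected length
$$O\big(\log^3m+\sqrt{\log\mu}\,\log^2m\big)\cdot\big(\Delta+\max_j\Lambda_j\big).$$
In particular, its expected makespan is $O(\alpha)$ times the optimum.

## V. Makespan Minimization for Multiple Bounded-Treewidth Jobs

Suppose that the undirected graph underlying every $G_j$ has treewidth at most a given $\omega\ge1$. Rooted trees have $\omega=1$, and two-terminal series-parallel graphs have $\omega\le2$.

After solving (1), give each arc $u\to v$ of the event graph the length $t_j(v)-t_j(u)$. Replace $d_j$ by the resulting undirected shortest-path metric, and use Fact 3 in place of Fact 2. We call this variant SPA-TW.

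**Theorem 2.** For dependency graphs of treewidth at most $\omega$, SPA-TW runs in polynomial time and returns a feasible schedule of expected length
$$O\big(\log^3m+\log\omega\,\log^2m\big)\cdot\big(\Delta+\max_j\Lambda_j\big).$$
Its expected approximation ratio is thus $O(\log^3m+\log\omega\,\log^2m)$.

## VI. Total Weighted Completion Time Minimization

We use geometric grouping, as in [2], [21], with $\Lambda_j$ in place of the critical path.

### A. Job Ordering

Let $(\tilde C_j)$ minimize $\sum_jw_jC_j$ subject to
$$\sum_{j\in\mathcal J}b_i^jC_j\ge\frac12\Big(\sum_{j\in\mathcal J}b_i^j\Big)^2+\frac12\sum_{j\in\mathcal J}(b_i^j)^2\quad\text{for all ports }i\text{ and job sets }\mathcal J,\tag{2a}$$
$$C_j\ge\rho_j+\Lambda_j/4\quad\text{for all }j.\tag{2b}$$
The inequalities (2a) can be separated in polynomial time [22], so this linear program can be solved in polynomial time.

### B. Grouping and Scheduling Jobs

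**Algorithm 2: G-SP.**

1. Compute the values $\Lambda_j$ and solve (2).
2. For each integer $h$, let $\mathcal J_h=\{j:2^{h-1}<\tilde C_j\le2^h\}$.
3. For each nonempty group, keep the shortest of three schedules. The first is that of SPA. The second serves one flow at a time. The third serves the coflows depth by depth, using Fact 1. (The depth of a coflow is the number of coflows on a longest path ending in it.)
4. Run the groups in increasing order of $h$. Start a group when its jobs are released and the previous group has finished.

### C. Performance Guarantee of G-SP

**Theorem 3.** For jobs with general DAGs and release times, G-SP runs in polynomial time. Its expected total weighted completion time is at most
$$O\Big(\min\big\{H,\ m,\ \log^3m+\sqrt{\log\mu}\,\log^2m\big\}\Big)$$
times the optimum. If the dependency graphs have treewidth at most $\omega$ and SPA-TW is used, then $\sqrt{\log\mu}$ can be replaced by $\log\omega$.

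## VII. Discussion on Approximation Results

An instance of unit-length UMPS has $n$ unit tasks, each tied to one of $m$ machines, and a precedence DAG. Replace each task by a coflow with one packet, sent from the task's machine to itself. This gives a single job with $\mu=n$ and the same feasible schedules. Theorem 1 therefore implies the following.

**Corollary 1.** Unit-length UMPS has a randomized polynomial-time algorithm with expected ratio $O(\log^3m+\sqrt{\log n}\,\log^2m)$. For $m\le(\log n)^{O(1)}$, the ratio is $O(\sqrt{\log n}\,(\log\log n)^2)$.

Conjecture 3 of [8] (arXiv numbering) asserts that, for some constant $C$ and every $\epsilon>0$, the ratio $(\log n)^{1-\epsilon}$ is NP-hard to achieve with $m\le(\log n)^C$. By Markov's inequality and repetition, our ratio holds with high probability up to a constant factor. So that conjecture would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for the polynomial hardness asserted in Conjecture 2 of [8], since we may assume $m\le n$.

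Our bounds have limits. When $H$ is constant, they do not improve on $O(H)$. Unlike the algorithms of [2], ours solve convex programs, and we have neither optimized the constants nor run experiments. A constant ratio for makespan is ruled out by [9] unless $\mathrm P=\mathrm{NP}$, but we do not claim that our exponents are optimal.

## VIII. Proofs of Main Results

### A. Proofs Related to the Relaxation

*Proof of Lemma 1.* We first show that the chunks, viewed as unit packets, have a schedule of length $M\le2\,\mathrm{OPT}_j/\sigma_j$. This is clear if $\sigma_j=1$.

Otherwise, cut an optimal schedule at the completion times of its coflows, giving at most $\mu$ intervals. Coflows served in the same interval are incomparable. In each interval, round the amount sent by each flow up to whole chunks. An interval of length $l$ then has port loads of at most $l/\sigma_j+\nu$ chunks. By Fact 1, the total length is at most $\mathrm{OPT}_j/\sigma_j+\mu\nu$. Finally, $\mu\nu\le\nu^2\le\Delta_j/\sigma_j\le\mathrm{OPT}_j/\sigma_j$. Deleting empty slots also ensures $M\le N_j$.

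Give each chunk the starting time of its slot. Give the start and finish nodes the starting and completion times of their coflows. The metric $d_j(u,v)=|t_j(u)-t_j(v)|$ has negative type, and (1a) and (1b) hold. Chunks on one port have distinct integer times, so the sum in (1c) is at most $\sum_{z\in\mathbb Z}(1-|z|/2r)_+=2r$. Thus $\Lambda=M$ is feasible.

Now add a small inverse-polynomial $\epsilon$ to all distances between distinct nodes. Add $2\epsilon l$ to the time of the $l$-th node in a topological order. This gives a strictly feasible point with $\Lambda=M+1/2$, inverse-polynomial slack and polynomially bounded coordinates. The ellipsoid method therefore finds an exactly feasible rational solution with $\Lambda\le M+1\le2M$.

A chunk within distance $r$ of $v$ contributes at least $1/2$ to (1c). So the ball contains at most $6r$ chunks of one port for integer $r\le N_j$, and trivially for larger integers. Rounding $r$ up gives the last claim. ∎

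*Proof of Lemma 2.* Start with the $|V|$ singleton chains. While some chain $P$ has $\sum_{v\in P}1/c_v>4|V|/N$, add it to $\mathcal P$. Such a chain can be found by a longest-path computation.

The potential $\sum_v\ln(c_v/N)$ starts at $-|V|\ln|V|$ and is never positive. Since $\ln(1+1/c)\ge1/(2c)$ for $c\ge1$, each step increases it by more than
$$\frac{2|V|}N-\frac{|V|}N\ge|V|\ln\frac{N+1}N.$$
Summing over the steps gives $\ln(N/|V|)\le\ln|V|$. So the process stops with $N\le|V|^2$. ∎

*Proof of Lemma 3.* Padding adds at most $\sum_j\Delta_j/\nu\le m\Delta/\nu\le\Delta$ packets to any port. Hence $|V_i|\le2\Delta/\sigma\le L$ and $|V|\le2m\Delta/\sigma\le mL$. Every remaining job has $\Delta_j>\Delta/(nm)$. Therefore $\sigma\ge\Delta/(2nm\nu^2)$ and $|V|\le4nm^2\nu^2$.

(a) By Lemma 2, the values $e_v$ sum to at most $4|V|/m\le8\Delta/\sigma$ along any chain. By (1b), $t_j(\hat v)+1\le\Lambda_j/\sigma_j$. Hence $0\le t(v)\le L-a_v$, which gives the first assertions.

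If $u\prec v$, sum (1a) and (1b) along a directed path from $\hat u$ to $\hat v$. This gives $t_j(\hat v)-t_j(\hat u)\ge\max\{1,d_j(\hat u,\hat v)\}$. The second term in the definition of $t$ increases by at least $e_u$. So $t(v)-t(u)\ge\max\{a_u,d^0(u,v)\}$, as required.

(b) For $r\ge L$, use $|V_i|\le L$. For $r<L$, the ball lies in the job $j$ of $v$, within $d^0$-distance $r$ of $v$. Since $r\ge s_j$, Lemma 1 bounds the count by $s_j\cdot12r/s_j$.

(c) We have $a_v\ge N/(mc_v)=1/\phi(\{v\})$. A chain meets an antichain at most once. ∎

### B. Proofs Related to the Perturbation

*Proof of Lemma 4.* Put $s=r/16$. Choose a maximal set of *centers* in $A$ at pairwise distances greater than $s$. For each center $z$, independently draw $\xi_z=sE_z+U_z$. Here $U_z$ is uniform on $\{0,\dots,s-1\}$, and $E_z\in\{0,\dots,\gamma\}$ is independent of it, with $\Pr[E_z\ge e]=2^{-e}$ for $0\le e\le\gamma$. Define
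$$g(v)=\max\Big\{0,\ \max_z\big(\gamma s+\xi_z-\gamma\,\delta(z,v)\big)\Big\}.$$

This function is $\gamma$-Lipschitz. Since $0\le\xi_z<2\gamma s$, it is at most $3\gamma s\le\gamma r$, and $g(v)$ depends only on centers at distance less than $3s$ from $v$. Points at distance at least $r/2=8s$ use disjoint sets of centers. This proves the independence claim.

For every integer $l$,
$$\Pr[\xi_z=l]\le\big(\Pr[\xi_z>l]+2^{-\gamma}\big)/s.\tag{3}$$
Indeed, let $e=\lfloor l/s\rfloor$. If $0\le e<\gamma$, the left side equals $\Pr[E_z\ge e+1]/s$. If $e=\gamma$, it equals $2^{-\gamma}/s$. Otherwise it is zero.

Fix $y\in A$. Some center is within distance $s$ of $y$, and its term is nonnegative. So $g(y)$ is the largest term among the centers at distance less than $3s$ from $y$. By sparsity there are at most $2^\gamma$ of these. For each of them, let $l_z$ be the unique integer value of $\xi_z$ that would put its term in $(\theta,\theta+1]$. Then
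$$\Pr[\theta<g(y)\le\theta+1]\le\sum_z\Pr[\xi_z=l_z]\prod_{z'\ne z}\Pr[\xi_{z'}\le l_{z'}].$$
By (3), the right side is at most
$$\big(\Pr[\text{exactly one }z\text{ has }\xi_z>l_z]+1\big)/s\le32/r.\qquad∎$$

*Proof of Lemma 5.* Let $v\in A_{r,p}$, and let $S\subseteq A_{r,p}\cap B(v,r/4)$ have pairwise distances greater than $r/16$. The balls $B(z,r/64)$, for $z\in S$, lie in $B(v,17r/64)$ and are more than $r/32$ apart.

By Lemma 3(a), distances along a chain are differences of $t$. On $B(v,17r/64)$, the function $t$ varies by at most $17r/32$. So a chain meets at most 32 of these balls, and
$$\sum_{z\in S}\phi(z,r/64)\le32\,\phi(v,r/2).$$
For each $z\in S$, the scale $r$ is thick and $\Gamma(z,r)+1\le2p$. Therefore
$$\phi(z,r/64)\ge2^{-2p}\phi(z,8r)\ge2^{-2p}\phi(v,r/2)>0.$$
Hence $|S|\le2^{2p+5}\le2^{7p}$. ∎

*Proof of Lemma 6.* By the remark after Definition 2, the metric $d^0$ has $\zeta$-spreading zero sets. Sample independent sets $Z_1,\dots,Z_Q$ at scale $r$. Put $h_0=t$ and $h_l(v)=\min\{r,\zeta d^0(v,Z_l)\}$ for $l\ge1$. Define
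$$\delta_r(u,v)=\max_{0\le l\le Q}|h_l(u)-h_l(v)|.$$
Since $r\le L$, we have $\delta_r\le\zeta d$.

If $d(x,y)\ge r$, then $|t(x)-t(y)|\ge r$ or $d^0(x,y)\ge r$. In the second case, each $l\ge1$ has $|h_l(x)-h_l(y)|=r$ with probability $\Omega(1)$. So $Q=O(\log m)$ makes the failure probability at most $m^{-2}$.

On a $\delta_r$-ball of radius $r/4$, each coordinate ranges over an interval of length $r/2$. The ball is thus covered by $8^{Q+1}$ boxes of diameter $r/16$. Take $q=3(Q+1)$. ∎

Say that $(r,p)$ *touches* $w$ if $d(w,A_{r,p})\le r/128$. If it does not, then $f_{r,p}(w)=0$.

**Lemma 7.** Each block is touched by at most 11 pairs $(r,0)$. In every outcome, $F$ is 3-Lipschitz for $d$, and
$$u\prec v\quad\Longrightarrow\quad F(v)-F(u)\ge d(u,v)\ge a_u.\tag{4}$$

*Proof.* If $d(w,v)\le r/128$, then $B(w,r/128)\subseteq B(v,r/64)$ and $B(v,8r)\subseteq B(w,16r)$.

So if $(r,0)$ touches $w$, then $\ell(w,r/128)=0<\ell(w,16r)$. The two radii differ by a factor $2^{11}$, so this happens for at most 11 scales.

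If $(r,p)$ with $p\ge1$ touches $w$, then $p\le\ell(w,16r)-\ell(w,r/128)$. These differences sum over $r$ to at most $11k$. Since $p$ runs over powers of two, the sum of $p$ over all such pairs is at most $22k$.

The function $f_{r,0}$ is $128\zeta q$-Lipschitz for $d$, and $f_{r,p}$ is $896p$-Lipschitz for $p\ge1$. Only pairs touching $u$ or $v$ affect the difference between $u$ and $v$. Hence the Lipschitz constant of $F-2t$ is at most
$$\frac{2\cdot11\cdot128\,\zeta q}{K_0}+\frac{2\cdot896\cdot22k}{K_1}\le1.$$
Both remaining claims now follow from Lemma 3(a). ∎

Call $v$ *active* at an integer $\tau$ if $\tau$ lies in its window. By (4), the blocks active at one time form an antichain. Call distinct blocks $x,y$ *close* if $\phi(x,d(x,y))<1$ and $\phi(y,d(x,y))<1$.

The next lemma shows why only critical scales need to be perturbed.

**Lemma 8.** Let $x,y$ be blocks that are not close and are active at the same time in some outcome. If $r\le d(x,y)<2r$ for a scale $r\ge\max\{r_x,r_y\}$, then $r$ is critical for $x$ or for $y$.

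*Proof.* In that outcome, $|F(x)-F(y)|\le r/16$. Suppose that a chain contained both some $u\in B(x,r/64)$ and some $v\in B(y,r/64)$. Lemma 7 would give
$$31r/32\le d(u,v)\le|F(u)-F(v)|\le6r/64+r/16,$$
which is false. So no chain meets both balls.

By symmetry, assume $\phi(y,r/64)\le\phi(x,r/64)$. Both balls lie in $B(y,8r)$, so $\phi(y,8r)\ge2\phi(y,r/64)$. The balls of radius $d(x,y)$ around $x$ and $y$ also lie in $B(y,8r)$. As the blocks are not close, $\phi(y,8r)\ge1$. These two bounds give $\Gamma(y,r)\ge1$. Finally, $r\le d(x,y)\le L$. ∎

Call an ordered pair $(x,y)$ *confused* if, for some scale $r$,
$$y\in A_{r,0},\qquad a_y\le r/K_0,\qquad d(x,y)\ge r,\qquad\delta_r(x,y)<r/2.$$
Let $Z(\tau)$ be the sum of $1/(a_xa_y)$ over the confused pairs with both blocks active at $\tau$. The windows depend on the sketches, so bounding $Z$ takes some care.

**Lemma 9.** $\mathbb E\sum_\tau Z(\tau)\le11L$.

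*Proof.* Fix a block $x$, an integer $0\le\theta<a_x$ and a chain $P\in\mathcal P$. Let $\mathcal E$ be the event that some $y\in P$ is active at $\lceil F(x)\rceil+\theta$ with $(x,y)$ confused. We show that $\Pr[\mathcal E]\le11/m^2$.

For each scale $r\le L$, let $F_r=F-f_{r,0}/K_0$ and $\epsilon_r=qr/K_0$. Then $F_r$ is independent of $\delta_r$, and $0\le F-F_r\le\epsilon_r$. So the set
$$Y_r=\{y\in P\cap A_{r,0}:\ d(x,y)\ge r,\ |F_r(y)-F_r(x)-\theta|\le2\epsilon_r\}$$
is independent of $\delta_r$. If $y$ witnesses $\mathcal E$ at scale $r$, then $|F(y)-F(x)-\theta|\le a_y\le\epsilon_r$, and hence $y\in Y_r$.

Every $y\in Y_r$ has $|F(y)-F(x)-\theta|\le3\epsilon_r$. Since $P$ is a chain, (4) gives
$$d(y,y')\le6\epsilon_r\le\frac r{128\zeta}\qquad\text{for }y\in Y_r,\ y'\in Y_{r'},\ r'\le r.\tag{5}$$

This has two consequences. First, take $y'$ in the nonempty set $Y_{r'}$ of least scale. Then $(r,0)$ touches $y'$ whenever $Y_r\ne\emptyset$. By Lemma 7, at most 11 of the sets $Y_r$ are nonempty in any outcome.

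Second, condition on a nonempty value of $Y_r$, and fix $y_0\in Y_r$. By (5), the set $Y_r$ has $\delta_r$-diameter at most $r/128$. A witness at scale $r$ therefore forces $\delta_r(x,y_0)<r$, which has conditional probability at most $m^{-2}$. Thus
$$\Pr[\mathcal E]\le m^{-2}\sum_r\Pr[Y_r\ne\emptyset]\le11/m^2.$$

By Lemma 3(c), $1/a_y$ is at most the weight of the chains through $y$. Each chain has at most one active block at a time. Average over $\theta$, sum over the chains with their weights, and sum over $x$. This gives
$$\mathbb E\sum_\tau Z(\tau)\le|V|\cdot m\cdot11/m^2\le11L.\qquad∎$$

### C. Proofs Related to the Load of One Port

Fix a port $i$. Let $R_0(y)$ be the set of thin scales of $y$. It has at most 9 elements, because the radii $8r$ and $r/64$ differ by a factor $2^9$. Let $R_1(y)$ consist of $r_y$ and the thick scales of $y$. For $x\in V_i$ and real $r>0$, define
$$\beta(x,r)=\sum_{y\in V_i}\ \sum_{\substack{s\in R_0(y),\ s\le r\\ d(x,y)\le2s}}\frac1s,\qquad W(x,r)=e^{\beta(x,r)/864},$$
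$$\psi(x)=\sum_{y\in V_i}\ \sum_{\substack{s\in R_1(y)\\ d(x,y)\le2s}}\frac{W(y,s)}s.$$
These quantities are deterministic. The function $W(x,r)\ge1$ is nondecreasing in $r$ and constant for $r\ge L$. The next two lemmas are estimates of John–Nirenberg type.

**Lemma 10.**

(a) If $r\ge a_v$, then $\sum_{x\in V_i\cap B(v,4r)}W(x,r)\le144r$. In particular, $\sum_{x\in V_i}W(x,L)\le144L$.

(b) If $r\in R_0(x)$, then $W(x,r)\le2$.

*Proof.* (a) For $h\ge1$, expand $\sum_x\beta(x,r)^h$ and sort the scales. The result is at most $h!$ times the sum of $1/(s_1\cdots s_h)$ over sequences $y_1,s_1,\dots,y_h,s_h,y_{h+1}$, with all $y_l\in V_i$, such that
$$y_1\in B(v,6r),\qquad s_l\in R_0(y_l),\qquad y_{l+1}\in B(y_l,4s_l).$$
Here $y_{h+1}$ stands for $x$.

By Lemma 3(b), there are at most $72r$ choices of $y_1$. Given $y_l$, there are at most 9 choices of $s_l$, and then at most $48s_l$ choices of $y_{l+1}$. Hence
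$$\sum_x\beta(x,r)^h\le h!\cdot432^h\cdot72r.$$
This also holds for $h=0$. Summing the exponential series proves the first claim. Taking $r=L$ gives the second.

(b) If $(y,s)$ contributes to $\beta(x,r)$, then $B(y,8s)\subseteq B(x,10s)$, so $\ell(x,10s)>0$. Since $\ell(x,r/64)=0$, we get $r/640<s\le r$. There are 10 such scales. At scale $s$, all contributing blocks lie within $4s$ of any one of them, so that scale contributes at most 48. Hence $W(x,r)\le e^{480/864}<2$. ∎

Call $x\in V_i$ *good* for port $i$ if $\psi(x)\le12960k$.

**Lemma 11.** At most $720L/m$ blocks of $V_i$ are not good.

*Proof.* Divide the pairs $(y,s)$ with $y\in V_i$ and $s\in R_1(y)$ into ten classes. One class consists of the pairs $(y,r_y)$, each with *label* 0. The other pairs are classified by $\log s$ modulo 9 and have label $\ell(y,8s)$. Each class has two properties.

(i) A block and a label determine at most one pair. Indeed, if $s'\le s/512$ and $s$ is critical for $y$, then $\ell(y,8s')\le\ell(y,s/64)<\ell(y,8s)$.

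(ii) If $s'<s$ and $d(y,y')\le4s$, then the label of $(y',s')$ is at most that of $(y,s)$. This holds because $B(y',8s')\subseteq B(y,8s)$.

Fix a class. Let $\psi_s(x)$ be its contribution to $\psi(x)$ at scale $s$. Applying Lemma 10(a) around any contributing block gives $\psi_s(x)\le144$. Put
$$\Psi(x)=\sum_{s_1>\dots>s_k}\ \prod_{l=1}^k\psi_{s_l}(x).$$
Choosing $k$ distinct scales one after another shows that
$$k!\,\Psi(x)\ge\Big(\sum_s\psi_s(x)-144k\Big)_+^k.\tag{6}$$

Expand $\sum_{x\in V_i}\Psi(x)$ as a sum over $x$ and pairs $(y_1,s_1),\dots,(y_k,s_k)$, with weight $\prod_lW(y_l,s_l)/s_l$. In every term, $d(y_l,y_{l+1})\le4s_l$. By (ii), the labels form a nonincreasing sequence in $\{0,\dots,k\}$. There are $\binom{2k}k\le4^k$ such sequences.

Fix the labels. By (i), each $y_l$ now determines $s_l$. We sum from the last variable to the first, using Lemma 10(a) each time.

- The sum over $x$ contributes at most $144s_k$.
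- For $l=k,\dots,2$, the sum over $y_l$ of $W(y_l,s_l)\le W(y_l,s_{l-1})$ contributes at most $144s_{l-1}$.
- The sum over $y_1$ of $W(y_1,s_1)\le W(y_1,L)$ contributes at most $144L$.

All the factors $1/s_l$ cancel, so $\sum_x\Psi(x)\le(4\cdot144)^k\cdot144L$.

If $\sum_s\psi_s(x)>9\cdot144k$, then (6) gives $\Psi(x)\ge(8\cdot144)^k$. This can happen for at most $144L\cdot2^{-k}\le72L/m$ blocks. Adding over the ten classes proves the lemma. ∎

Now condition on all the sketches, which fixes the confused pairs. Call a set of good blocks of $V_i$ *free* if no two of its blocks are close or confused, in either order. For a nonempty free set $S$, define the conditional expectation
$$\pi(S)=\mathbb E\sum_\tau\prod_{v\in S}\frac{\mathbf 1[v\text{ is active at }\tau]}{a_v}.$$
Note that $\pi(\{v\})=1$. Put $K=2^{21}(kK_1+K_0)$.

**Lemma 12.** The sum of $\pi(S)$ over the free sets of size $k$ is at most $288LK^{k-1}$.

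*Proof.* We first bound $\pi(S)$ by the weight of a tree on $S$, and then sum over trees.

*Step 1: deleting a block.* Let $S$ be free, with $|S|\ge2$ and $\pi(S)>0$. Take a pair in $S$ at minimum distance $D$. We name its members $x,y$, and choose a *type* $e\in\{0,1\}$ and a scale $r\in R_e(y)$, so that $D<2r$ and
$$\pi(S)\le\frac{32K_e}r\,\pi(S\setminus\{y\}).\tag{7}$$
When $e=0$, the choice will also satisfy $r\le D$.

If one member $y$ has $D<r_y$, take $e=1$ and $r=r_y$. Then (7) follows from $1/a_y\le32/r_y$.

Otherwise, let $r$ be the scale with $r\le D<2r$. By Lemma 8 it is critical for one member, which we call $y$. Take $e=0$ if it is thin and $e=1$ if it is thick. If $e=0$ and $a_y>r/K_0$, then (7) again follows by bounding $1/a_y$.

In the remaining cases, let $y\in A_{r,p}$. Every other block of $S$ is at $d$-distance at least $r$ from $y$. If $p=0$, it is also at $\delta_r$-distance at least $r/2$, because $S$ is free. By Lemma 4, the value $f_{r,p}(y)=g_{r,p}(y)$ is independent of the values of $F$ on $S\setminus\{y\}$ and all the other summands of $F(y)$, taken together.

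Condition on those values and summands. For a given $\tau$, block $y$ is active exactly when $g_{r,p}(y)$ lies in an interval $(\theta,\theta+K_ea_y]$. This has probability at most $32K_ea_y/r$. Dividing by $a_y$ and summing over $\tau$ proves (7).

*Step 2: the tree.* Make $x$ the parent of $y$, delete $y$, and repeat until one block remains. We obtain a rooted tree on $S$ with two properties.

- Each non-root $y$ has a type $e$ and a scale $r\in R_e(y)$, and lies within distance $2r$ of its parent.
- A type-0 child of a non-root $y$ has scale at most that of $y$.

For the second property, note that the minimum distance never decreases, and that a child is deleted before its parent. So the child's scale is less than twice the scale of $y$, and both are powers of two.

Call any tree on distinct good blocks of $V_i$ with these two properties *admissible*. Its weight is the product of $32K_e/(Kr)$ over its non-roots. By (7), a free $k$-set $S$ with $\pi(S)>0$ carries an admissible tree of weight at least $\pi(S)/K^{k-1}$.

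*Step 3: summing over trees.* Let $T_h(x,r)$ be the total weight of the admissible trees with root $x$ and depth at most $h$ in which the type-0 children of $x$ have scales at most $r$. We prove by induction on $h$ that
$$T_h(x,r)\le2W(x,r)$$
for all good $x$ and all $r$. The base case is $T_0=1$.

Allowing the subtrees of the root to overlap can only increase the sum. Hence
$$T_{h+1}(x,r)\le\prod_{(y,e,s)}\Big(1+\frac{32K_e\,T_h(y,s)}{Ks}\Big)\le\exp\sum_{(y,e,s)}\frac{64K_e\,W(y,s)}{Ks}.$$
Here $y$ is good, $s\in R_e(y)$, $d(x,y)\le2s$, and $s\le r$ if $e=0$.

The terms with $e=1$ sum to at most $64K_1\psi(x)/K\le\ln2$, because $x$ is good. By Lemma 10(b), the terms with $e=0$ sum to at most $128K_0\beta(x,r)/K\le\beta(x,r)/864$. This completes the induction.

Thin scales are at most $L$. So the total weight of all admissible trees is at most $\sum_x2W(x,L)\le288L$. Different sets $S$ give different trees, and the lemma follows. ∎

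### D. Proofs Related to SPA and SPA-TW

*Proof of Theorem 1.* By (4), the window of a block ends no later than the window of any successor begins. So the schedule is always feasible. Lemmas 1–6 show that the running time is polynomial.

Let $X_i(\tau)$ be the total rate of the blocks of $V_i$ active at $\tau$. By Lemmas 3(a) and 7, the set $I$ of integers covered by windows has at most $4L$ elements. We first bound $\mathbb E\sum_{\tau\in I}\max_iX_i(\tau)$. We remove two kinds of blocks from $X_i(\tau)$.

- Remove the blocks that are not good for port $i$. Each contributes 1 in total over time. By Lemma 11, they contribute at most $1440L$ over all ports and times.
- Remove each active $x$ for which the active blocks confused with $x$, in either order, have total rate more than 1. Such blocks have total rate at most $2Z(\tau)$. By Lemma 9, they add at most $22L$ to the expected sum of the maxima.

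Let $X_i'(\tau)$ be the total rate of the blocks that remain.

Consider a remaining block $x$. The active blocks close to $x$ lie in one ball around $x$ with $\phi<1$, namely the ball reaching the farthest of them. By Lemma 3(c), their total rate is less than 1. The active blocks confused with $x$ have total rate at most 1, and $x$ itself has rate at most 1.

So when we build a free set one block at a time, each choice excludes a total rate of at most 3. Therefore
$$\big(X_i'(\tau)-3k\big)_+^k\le k!\sum_{\substack{S\text{ free},\ |S|=k\\ S\text{ active at }\tau}}\ \prod_{v\in S}\frac1{a_v}.$$
Sum over times and ports, apply Lemma 12, and average over the sketches. This gives
$$\mathbb E\sum_\tau\sum_i\big(X_i'(\tau)-3k\big)_+^k\le k!\cdot2m\cdot288LK^{k-1}.$$

Every $z\ge0$ satisfies $z\le2kK+z^k/(2kK)^{k-1}$. Also $k!\le k^{k-1}$ and $2m\le2^k$. Hence
$$\mathbb E\sum_{\tau\in I}\max_iX_i'(\tau)\le4L(3k+2kK)+576L.$$
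Restoring the removed blocks, we obtain
$$\mathbb E\sum_{\tau\in I}\max_iX_i(\tau)=O(kKL).\tag{8}$$

Now fix $F$, and let $N_i(\tau)$ be the number of blocks of $V_i$ assigned to $\tau$ in Step 5. It is a sum of independent Bernoulli variables with total mean $X_i(\tau)$, so $\mathbb E\,2^{N_i(\tau)}\le e^{X_i(\tau)}$. Jensen's inequality gives
$$\mathbb E\max_iN_i(\tau)\le\log\sum_ie^{X_i(\tau)}\le k+2\max_iX_i(\tau).$$

Step 6 uses at most $\sigma\sum_{\tau\in I}\max_iN_i(\tau)$ slots. We have $kK=O(\log^3m+\zeta\log^2m)$ and $\sigma L\le9\Delta+\max_j\Lambda_j$. By (8), the expected length, including the small jobs, is
$$O\big(\log^3m+\zeta\log^2m\big)\cdot\big(\Delta+\max_j\Lambda_j\big).\tag{9}$$

Each event graph has $(m\mu)^{O(1)}$ nodes, so Fact 2 gives $\zeta=O(\sqrt{\log m}+\sqrt{\log\mu})$. Finally, $\Delta$ and every $\Lambda_j/4$ are lower bounds on the optimal makespan. ∎

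*Proof of Theorem 2.* The shortest-path metric satisfies (1a). By (1a) and the triangle inequality, it is at least the original $d_j$, so it also satisfies (1c). The proof of (9) used only (1a)–(1c), the range of $t_j$ and the zero sets. So (9) applies.

Take a tree decomposition of $G_j$ of width at most $\omega$, and replace each coflow in each bag by its start and finish nodes. For each chunk, attach a new bag containing the chunk and the two nodes of its coflow. This decomposes the event graph with width at most $2\omega+1$. The event graph therefore has no $K_{2\omega+3}$ minor, and Fact 3 gives $\zeta=O(1+\log\omega)$. ∎

### E. Proofs Related to G-SP

*Proof of Theorem 3.* In a feasible schedule, order the jobs of a set $\mathcal J$ by completion time. Each $C_j$ is at least the load on port $i$ of job $j$ and the jobs before it. Multiplying by $b_i^j$ and summing gives (2a). Constraint (2b) follows from $C_j\ge\rho_j+\mathrm{OPT}_j$ and Lemma 1. So $\sum_jw_j\tilde C_j$ is at most the optimum.

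Let $b$ be the load of group $\mathcal J_h$ on a port. By (2a), $b^2/2\le2^hb$, so $b\le2^{h+1}$. By (2b), every $j\in\mathcal J_h$ has $\rho_j\le2^h$ and $\Lambda_j\le2^{h+2}$.

By Theorem 1, the first schedule for this group has expected length $O(\alpha2^h)$. The other two have lengths at most $m2^{h+1}$ and $H2^{h+1}$. So the chosen schedule has expected length $O(\eta2^h)$, where $\eta=\min\{H,m,\alpha\}$.

All jobs in groups up to $h$ are released by time $2^h$. Hence, for $j\in\mathcal J_h$,
$$\mathbb E\,C_j\le2^h+\sum_{h'\le h}O(\eta2^{h'})=O(\eta)\,\tilde C_j.$$
Multiplying by $w_j$ and summing proves the first claim. The second follows in the same way from Theorem 2. ∎

## IX. Conclusion

We gave randomized algorithms for the makespan and the total weighted completion time of multi-stage coflow jobs. Their expected ratios are polylogarithmic in the number of servers. They grow only as $\sqrt{\log\mu}$ for general DAGs, and do not depend on $\mu$ for DAGs of bounded treewidth. We leave open whether the power of $\log m$ can be lowered, and whether a combinatorial algorithm can achieve comparable ratios.

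## References

[1] M. Chowdhury and I. Stoica, "Coflow: A networking abstraction for cluster applications," *HotNets*, 2012.

[2] M. Shafiee and J. Ghaderi, "Scheduling coflows with dependency graph," arXiv:2012.11702, 2020.

[3] B. Tian, C. Tian, H. Dai, and B. Wang, "Scheduling coflows of multi-stage jobs to minimize the total weighted job completion time," *INFOCOM*, 2018.

[4] C.-Y. Chen, "Scheduling coflows with precedence constraints for minimizing the total weighted completion time in identical parallel networks," arXiv:2205.02474, 2022.

[5] C.-Y. Chen, "Efficient approximation algorithms for scheduling coflows with precedence constraints in identical parallel networks to minimize weighted completion time," arXiv:2307.04107, 2023.

[6] D. B. Shmoys, C. Stein, and J. Wein, "Improved approximation algorithms for shop scheduling problems," *SIAM J. Comput.*, 1994.

[7] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, and A. Srinivasan, "Scheduling on unrelated machines under tree-like precedence constraints," *Algorithmica*, 2009.

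[8] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, and Y. Zhang, "On the hardness of scheduling with non-uniform communication delays," *SODA*, 2022; arXiv:2105.00111.

[9] V. Guruswami, X. Ren, and S. Tang, "Inapproximability of unique-machine precedence scheduling for unit-length jobs," arXiv:2607.26590, 2026.

[10] G. Even, J. Naor, S. Rao, and B. Schieber, "Divide-and-conquer approximation algorithms via spreading metrics," *J. ACM*, 2000.

[11] S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, and Y. Zhang, "Scheduling with communication delays via LP hierarchies and clustering," *FOCS*, 2020.

[12] U. Feige, "Approximating the bandwidth via volume respecting embeddings," *J. Comput. Syst. Sci.*, 2000.

[13] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, "Measured descent: A new embedding method for finite metrics," *Geom. Funct. Anal.*, 2005.

[14] I. Abraham, Y. Bartal, and O. Neiman, "Advances in metric embedding theory," *Adv. Math.*, 2011.

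[15] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

[16] N. Garg, A. Gupta, A. Kumar, and S. Singla, "Non-clairvoyant precedence constrained scheduling," *ICALP*, 2019.

[17] J. Kahn and J. H. Kim, "Entropy and sorting," *J. Comput. Syst. Sci.*, 1995.

[18] S. Arora, J. R. Lee, and A. Naor, "Euclidean distortion and the sparsest cut," *J. Amer. Math. Soc.*, 2008; arXiv:math/0508154.

[19] J. Conroy and A. Filtser, "How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs," *STOC*, 2025; arXiv:2504.00278.

[20] E. L. Lawler and J. Labetoulle, "On preemptive scheduling of unrelated parallel processors by linear programming," *J. ACM*, 1978.

[21] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, "Scheduling to minimize average completion time: Off-line and on-line approximation algorithms," *Math. Oper. Res.*, 1997.

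[22] M. Queyranne, "Structure of a simple scheduling polyhedron," *Math. Program.*, 1993.
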